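# Dimension Is Not Width: Weight Sharing and the Critical Width of Diffusion Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion transformer narrower than its tokens reads every token through one shared linear embedding. We determine, up to a logarithmic factor, how wide it must be to generate its data. The answer is not given by the token dimension, the token spectrum or the intrinsic dimension. It is governed by the *pattern density* $\rho$: the largest number of degrees of freedom per pattern that the data place on a subspace of spatial patterns.

For every bounded distribution on grids of $T$ tokens, almost every shared embedding of width at least $(\rho+1)(1+\log T)$ makes the loss-minimising model exact in the limit of zero stopping time. No smoothness is assumed. The proof uses the multilinear Kakeya inequality. For data on analytic manifolds, width below $\rho$ leaves an error that no learned embedding and no standard scalar preconditioning removes, and we locate the critical width to within one channel. The logarithmic growth in $T$ is necessary, and it is caused by weight sharing: position-dependent embeddings remove it. We also prove two bounds at finite noise for arbitrary distributions.

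## 1 Introduction

Representation autoencoders and large pixel patches give tokens of dimension $n$ in the hundreds, and the width $d$ needed to generate them is disputed. Zheng et al. (2025) prove a loss floor for $d<n$ and recommend a width of at least $n$. Li and He (2025) pass patches of dimension 768 through a linear bottleneck of a few dozen channels, obtain good samples with clean-data prediction, and appeal to the manifold hypothesis.

Chen and Zhou (2026) clarify the output side of this question. They observe that the head of a transformer is shared across tokens, and they compute what its rank costs under different formulations. Their learner still sees the whole input, and their errors are errors of the field. In a narrow transformer the input embedding is also shared and has rank $d$, and the quantity of interest is the generated distribution.

A small example shows that the input side needs a different invariant.

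**Example 1 (Same statistics, widths $n$ and $1$).** Let $g$ be uniform on the sphere of radius $\sqrt n$, and take $T=n$ tokens. Under $Q_1$ every token equals $g$. Under $Q_2$ token $i$ is $g$ with its channels shifted cyclically by $i$.

The two laws differ by a fixed orthogonal map on each token. They have the same token marginal, the same intrinsic dimension and the same full-width loss at every noise level. Under $Q_1$, every shared embedding of width $d$ loses the fraction $1-d/n$ of the energy. Under $Q_2$, the first channel alone determines the grid.

What separates the two is that $Q_1$ places all its degrees of freedom on one spatial pattern. We show that such crowding is the only obstruction to a narrow network, up to a logarithm.

**Contributions.**

1. *A sufficient width for every latent distribution.* Width $(\rho+1)(1+\log T)$ suffices, whatever the token dimension and however irregular the support (Theorem 1). The embedding can be drawn at random, and the head can have rank $d$ as well (Proposition 1).
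2. *Lower bounds for generated samples.* On manifolds, width below $\rho$ gives a Wasserstein floor that is uniform over embeddings and prediction targets. Both the growth in $\log T$ and the decay rate in Theorem 1 are attained (Theorem 2).
3. *The price of weight sharing.* With position-dependent embeddings, the threshold is a density no larger than $\rho$ and has no logarithm (Theorem 3). Theorem 4 gives counterparts of Theorem 1 at finite noise.

## 2 Setting: shared embeddings and pattern density

A latent grid is a matrix $x\in\mathbb R^{n\times T}$ with law $Q$. Its columns are the tokens, and we assume $|x_i|\le\sqrt n$. Matrix norms are Frobenius unless marked, and logarithms are natural. We use the chord path
$$z_t=(1-t)x+t\varepsilon,$$
with standard Gaussian noise and $t=0$ the data end.

A *shared embedding* of width $d\le n$ is a matrix $A\in\mathbb R^{d\times n}$. Only its row space matters, so we take its rows orthonormal. "Almost every" and "random" refer to the uniform law on row spaces. The network is an arbitrary function of $(Az_t,t)$. It may use positions and attend to all tokens.

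For a measure $\mu$, let $\dim\mu$ be the least Hausdorff dimension of a Borel set that carries it. We call $k=\dim Q$ the intrinsic dimension.

A *pattern* is a vector in $\mathbb R^T$. For a subspace $U\subseteq\mathbb R^T$, write $\mathbb R^n\otimes U$ for the grids whose rows all lie in $U$. A *slab* over $U$ is a translate of this space.

**Definition 1 (Pattern density).** $\rho=\rho(Q)$ is the least number for which some Borel set $\mathcal M$ with $Q(\mathcal M)=1$ satisfies
$$\dim_H\bigl(\mathcal M\cap(x_0+\mathbb R^n\otimes U)\bigr)\le\rho\,\dim U\qquad\text{for all }x_0\text{ and }U.$$
The *positional density* $\rho_{\rm pos}$ is defined in the same way using only coordinate subspaces $U=\mathbb R^S$, $S\subseteq\{1,\dots,T\}$.

The minima exist, by intersecting countably many sets of full measure. Taking $U=\mathbb R^T$ gives
$$k/T\le\rho_{\rm pos}\le\rho .$$
In Example 1, $Q_1$ has $\rho=n-1$, while $\rho_{\rm pos}=k/T<1$.

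## 3 What a narrow network generates

We consider the formulations
$$\widehat D=b_tz+f(Az,t),\qquad 0\le b_t,\quad (1-t)b_t\le1, \tag{1}$$
with $b_t$ continuous on $[0,1]$. They include clean-data prediction ($b_t=0$), velocity prediction ($b_t=1$) and the preconditioning of Karras et al. (2022).

Throughout, $f$ minimises the population loss. The sampler integrates $\dot z=(z-\widehat D)/t$ from $1$ to $t_0>0$ and returns $\widehat D$. Put
$$\operatorname{err}_A(t)=\mathbb E\,\|x-\mathbb E[x\mid Az_t]\|^2 .$$

**Definition 2 (Critical width).** $d^*(Q)$ is the least $d$ with $\inf_A\operatorname{err}_A(0)=0$. An embedding is *exact* if $\operatorname{err}_A(0)=0$.

**Proposition 1 (From the embedding to the samples).** Under clean-data prediction the following hold.

(a) The generated law $\widehat Q$ is the law of $\mathbb E[x\mid Az_{t_0}]$, and
$$\frac{\operatorname{err}_A(t_0)}{2\sqrt{nT}}\le W_2(\widehat Q,Q)\le\sqrt{\operatorname{err}_A(t_0)} .$$
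Moreover $\operatorname{err}_A(t_0)$ decreases to $\operatorname{err}_A(0)$ as $t_0\downarrow0$.

(b) A network with only $d$ outputs per token produces the same samples, using at most $\lceil n/d\rceil$ further evaluations and a fixed change of channel basis.

(c) Let $A$ and $f$ jointly minimise the velocity loss on $[t_0,1]$. Then $\widehat Q\to Q$ in $W_2$ as $t_0\to0$ if and only if $d\ge d^*(Q)$.

By (b), a formulation can bypass the rank of the head by writing the result a block at a time. What the embedding discards cannot be restored in this way. All proofs are in Appendix A.

## 4 Sufficiency: crowded patterns are the only obstruction

**Theorem 1 (Sufficient width).** Let $Q$ be any law on bounded grids. For almost every shared embedding $A$ of width $d\ge1$, the following hold.

(a) *The unresolved dimension decays geometrically.* Almost surely, the conditional law of $x$ given $Ax$ has dimension at most
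$$k\Bigl(\frac{\rho}{\rho+1}\Bigr)^{d}.$$

(b) *What remains occupies few patterns.* Almost surely, that conditional law is carried by one slab over a subspace of dimension at most $k/d$.

(c) *Generation is exact at logarithmic width.* If $d\ge(\rho+1)(1+\log T)$, then $A$ is exact.

The usual proof of an embedding theorem counts pairs of points that might collide. For a shared embedding, two grids collide to accuracy $\delta$ with probability about $\delta^{dr}$, where $r\le n$ is the rank of their difference. On a set of dimension $k$, such a count needs $d\ge k/n$. When $k=\rho T$, this is linear in the number of tokens. Theorem 1 makes the dependence logarithmic.

The proof adds one channel $u^\top x$ at a time. Each possible grid $x$ defines a plane $\{(u,u^\top x):u\in\mathbb R^n\}$, and grids that the channel confuses give planes through a common point. If their differences involve $m$ patterns, these planes span $n+m$ directions.

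The multilinear Kakeya inequality then forces the channel to carry $m$ dimensions of the data. The ambiguity that remains lies in a slab over $m$ patterns, so it has dimension at most $\rho m$. Each channel therefore removes at least the fraction $1/(\rho+1)$ of the remaining dimension.

The recovery statements also cover convolutional embeddings. Replace each token by its receptive field, and apply the theorem to the resulting grid.

## 5 Necessity: one floor for all targets

Call $Q$ a *manifold latent* if it is a countable mixture of laws, each having a density on a real-analytic submanifold. By the constant rank theorem, this includes the image of any density under a map that is analytic on open pieces of full total measure. Networks built from ReLU, GELU, softmax and layer normalisation are such maps.

For a manifold latent, let $c$ be the least width such that, at almost every data point, some embedding of that width is injective on the tangent space.

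**Theorem 2 (Necessary width).**

(a) *Lipschitz recovery.* Let $Q$ be arbitrary. If $Q$ is carried by countably many sets on each of which $x$ is a Lipschitz function of $Ax$, then $d\ge\rho$.

(b) *The critical width of a manifold latent.* We have
$$\rho\le c\le d^*\le c+1 ,$$
and for $d>c$ almost every embedding is exact. For $d<c$ there is $w>0$ such that $W_2(\widehat Q,Q)\ge w$ for every embedding, every formulation (1) and every $t_0$.

(c) *Sharpness of Theorem 1.* For all integers $\rho\ge1$ and $p\ge2$, there is a manifold latent of pattern density $\rho$ with
$$n=(\rho+1)p-1,\qquad T=\binom n{p-1},\qquad d^*=\rho p\ \ge\ \frac{\rho\log T}{1+\log(\rho+1)} .$$
For every embedding of fixed width $d$, the unresolved fraction of its dimension tends to $(\rho/(\rho+1))^d$ as $p\to\infty$.

Together, the two theorems give for every manifold latent
$$\rho\ \le\ d^*\ \le\ \bigl\lceil(\rho+1)(1+\log T)\bigr\rceil .$$
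At fixed integer $\rho$ the worst case has order $\log T$, and the rate in Theorem 1(a) cannot be improved. Learning the embedding saves at most one channel over drawing it at random.

## 6 Weight sharing: same width, different reach

Now give each position its own embedding, so that the network reads $(A_ix_i)_{i\le T}$. This needs no knowledge of the data and no learned parameters. It amounts to applying a fixed random rotation to each token before the shared embedding.

**Theorem 3 (Position-dependent embeddings).** For any $Q$ and any $d>\rho_{\rm pos}$, almost every position-dependent embedding is exact. For a manifold latent and $d<\rho_{\rm pos}$, the uniform floor of Theorem 2(b) holds for all position-dependent embeddings.

Sharing therefore has two costs. It replaces sets of positions by arbitrary subspaces of patterns, which for $Q_1$ raises the width from $1$ to $n$. It also introduces the logarithm: in Theorem 2(c), the width rises from at most $\rho+1$ to $\rho p$.

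## 7 From exact recovery to finite noise

The preceding theorems concern the limit $t_0\to0$. We now fix the signal-to-noise ratio $\gamma=(1-t)^2/t^2$. Write $\operatorname{err}(\gamma)$ for the mean of $\operatorname{err}_A(t)$ over a random shared embedding.

Let $\Sigma$ be the covariance of the whole grid. Then $S_\lambda=\Sigma(I+\lambda\Sigma)^{-1}$ is the error covariance of the best full-width linear denoiser at ratio $\lambda$. Let $\operatorname{tr}_n$ denote the trace over channels, which leaves a $T\times T$ matrix.

**Theorem 4 (Finite noise).** Let $Q$ be arbitrary, with $\Sigma\ne0$.

(a) *A measurable sufficient width.* For $\lambda\ge1$ put $\rho_\lambda=\|\lambda\operatorname{tr}_nS_\lambda\|_{\rm op}$. If
$$d\ge1+(4\rho_\lambda+1)\log(4nT\lambda),\qquad \gamma\ge n\lambda/\rho_\lambda,$$
then $\operatorname{err}(\gamma)\le2\operatorname{tr}S_\lambda$.

(b) *Large errors are spatially coherent.* Let $C$ be the $T\times T$ posterior covariance across tokens, summed over the unread channels. Let a bar denote expectation with $\log\gamma$ uniform on $[\log\gamma_0,\log\gamma_1]$. Put
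$$\Lambda=\log(\gamma_1/\gamma_0),\qquad k_*=2I(x;\sqrt{\gamma_1}\,x+\varepsilon)/\Lambda .$$
Then
$$\overline{\operatorname{err}}\ \le\ \frac nd\Bigl(\frac{k_*}{\gamma_0}+\frac T\Lambda\Bigr)+\Bigl(\frac{k_*}d\,\overline{\|C\|^2}\Bigr)^{1/2}.$$

In (a), the mean eigenvalue of $\lambda\operatorname{tr}_nS_\lambda$ is the linear noise-prediction loss per token. The sufficient width depends on its largest eigenvalue.

In (b), $k_*$ is the information dimension at finite resolution. Whenever the first term is negligible, the error occupies at most about $k_*/d$ patterns, counted by the ratio $(\overline{\operatorname{tr}C})^2/\overline{\operatorname{tr}C^2}$. This is the finite-noise form of Theorem 1(b).

## 8 Related work

**Width and prediction targets.** Zheng et al. (2025) and Chen and Zhou (2026) bound losses through the rank of the head. Kang et al. (2026) prove a floor for noise prediction under an input bottleneck. They suggest that clean-data prediction may escape it when the intrinsic dimension is below the total retained dimension $dT$. Example 1 shows that this is not enough for a shared embedding, and Theorems 1 and 2 supply the missing condition. Levine and Weiss (2026) show that a bottleneck limits the dimension of generated samples. Liang et al. (2026) study the residual stream at $d=n$. Diffusion in a subspace, which underlies Proposition 1, goes back at least to Jing et al. (2022).

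**Probabilistic embedding.** For unstructured linear maps, slightly more than $k$ measurements give almost sure recovery (Wu and Verdú, 2010; Alberti et al., 2019; Barański et al., 2020). Alberti et al. also prove a converse for analytic sources. The sufficiency part of Theorem 3 adapts this line of argument. Its condition is the analogue of the one Duarte et al. (2013) obtain for sparse ensembles. Eftekhari et al. (2015) treat repeated blocks for sparse signals, with bounds that depend on the coherence of the basis. We know of no earlier bound logarithmic in $T$ for repeated blocks and general sets.

**Sources of the tools.** For linear data, Lemma A.2 below reduces to a classical fact about matrix spaces (Flanders, 1962; Fortin and Reutenauer, 2004). Exterior powers are known extremal examples for that fact (Derksen and Makam, 2018). Our extension to arbitrary measures rests on the multilinear Kakeya theorem (Bennett et al., 2006; Guth, 2010). Lemma A.1 is a known consequence of it; see also De Philippis and Rindler (2016). The iteration in Theorem 4(a) is modelled on the analysis of randomly pivoted Cholesky (Chen et al., 2025). The entropy Hessian used for Theorem 4(b) is due to Payaró and Palomar (2009).

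## 9 Discussion

### 9.1 Principles for design

1. *Size the embedding by the most crowded patterns.* Freely varying features that enter all tokens through one additive pattern each cost a channel, however many tokens there are.
2. *Use position before the bottleneck.* A positional encoding added after the embedding cannot restore what was lost. A rotation applied before it lowers the threshold to $\rho_{\rm pos}$.
3. *Treat reading and writing separately.* A narrow head costs a few extra evaluations, whereas a narrow embedding can make the model inexact.

### 9.2 Limits

The interior of the network is unrestricted and the loss is minimised exactly. The results therefore do not address optimisation, or the failures observed at $d\ge n$. Theorem 1 gives no rate in $t_0$, and Theorem 4(a) gives one only in terms of second-order statistics. The worst-case bounds on $d^*$ match in $T$ but differ by a factor of order $1+\log(\rho+1)$. We have not measured pattern densities on real latents.

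## 10 Conclusion

The width of a diffusion transformer is a budget for each spatial pattern, and a shared embedding cannot move unused capacity from one pattern to another. For manifold latents this determines the critical width up to a logarithm in the number of tokens. The upper bound holds for every bounded distribution, and the logarithm is unavoidable as long as the embedding is shared.

## A Proofs

### A.1 The sampler

**Proof of Proposition 1.** Let $y=Az$, $P=I-A^\top A$ and $g_t(y)=\mathbb E[Px\mid Az_t=y]$. Since $P\varepsilon$ is independent of $(x,A\varepsilon)$, the optimal network in (1) gives
$$A\widehat D=\mathbb E[Ax\mid Az_t=y],\qquad P\widehat D=b_tPz+\bigl(1-(1-t)b_t\bigr)g_t(y). \tag{2}$$
Thus $y$ obeys a closed equation, the probability flow of the law of $Ax$. Its field is smooth and Lipschitz on $[t_0,1]$, because $x$ is bounded. At each time, the sampler's $y$ therefore has the law of $Az_t$.

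*(a)* For $b_t=0$ the output is $\mathbb E[x\mid Az_{t_0}=y]$, which identifies $\widehat Q$. Coupling this conditional mean with $x$ gives the upper bound. Its second moment is $\mathbb E\|x\|^2-\operatorname{err}_A(t_0)$, and $W_2$ dominates the difference of root second moments. This gives the lower bound.

Monotonicity follows from data processing. For the limit, approximate $y\mapsto\mathbb E[x\mid Ax=y]$ in $L^2$ by a bounded Lipschitz function, and use that function as an estimator at time $t_0$.

*(b)* Complete $A$ to an orthonormal basis, and split the basis into blocks of at most $d$ rows. Condition the network on a block index, and train it to predict that block of $x$. The flow of $y$ uses only the first block. At $t_0$, evaluate each block once.

*(c)* The minimal velocity loss for a given $A$ is $L_A=\int_{t_0}^1\operatorname{err}_A(t)\,t^{-2}dt$. By monotonicity, $t_0L_A\ge(1-t_0)\operatorname{err}_A(t_0)$. For fixed $A$, $t_0L_A\to\operatorname{err}_A(0)$. Hence the minimisers have $\operatorname{err}_A(t_0)\to0$ when $d\ge d^*$. Both directions now follow from (a). ∎

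### A.2 Sufficiency

We use the following theorem.

**Multilinear Kakeya inequality** (Guth, 2010). *Let $N\ge2$. Let $\mathbb T_1,\dots,\mathbb T_N$ be finite families of unit neighbourhoods of lines in $\mathbb R^N$. Suppose $|\det(v_1,\dots,v_N)|\ge\theta>0$ whenever $v_j$ is the unit direction of a member of $\mathbb T_j$. Then*
$$\int_{\mathbb R^N}\prod_{j}\Bigl(\sum_{\tau\in\mathbb T_j}\mathbf 1_\tau\Bigr)^{\frac1{N-1}}\le C_{N,\theta}\prod_j|\mathbb T_j|^{\frac1{N-1}} .$$

**Lemma A.1 (Transversal lines).** Let $\eta_1,\dots,\eta_N$ be probability measures on lines in $\mathbb R^N$, carried by families that satisfy this determinant condition. Put $\sigma_j=\int\mathcal H^1|_\ell\,\eta_j(d\ell)$. If a finite measure $\sigma$ is absolutely continuous with respect to every $\sigma_j$, then it is absolutely continuous with respect to Lebesgue measure.

*Proof.* Let $h_j(w)=\eta_j\{\ell:\operatorname{dist}(w,\ell)\le\delta\}$. Apply Guth's inequality to independent samples of lines. The law of large numbers, Fatou's lemma and rescaling give
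$$\int\prod_jh_j^{1/(N-1)}\le C\delta^N .$$
It suffices to treat the restriction of $\sigma$ to the set where all densities $d\sigma/d\sigma_j$ are at most $K$. For that restriction,
$$\delta^{-N}\sigma(B(w,\delta))\le2K\delta^{1-N}h_j(w)\qquad\text{for every }j.$$
Multiply these $N$ inequalities, raise to the power $1/(N-1)$ and integrate. The mollifications of $\sigma$ are then bounded in $L^{N/(N-1)}$ uniformly in $\delta$, so $\sigma$ has a density. ∎

For a compactly supported law $\mu$ on grids, let $U(\mu)$ be the span of the rows of all differences of points in its support. It is the range of $\operatorname{tr}_n\operatorname{Cov}(\mu)$, and $\mu$ is carried by a slab over $U(\mu)$.

Both $\dim U(\mu)$ and $\dim\mu$ are Borel functions of $\mu$. For the latter, recall that it equals the essential supremum of the lower local dimension.

**Lemma A.2 (One shared channel).** Let $x\sim\mu$ be bounded, let $u\sim\mathcal N(0,I_n)$ be independent of $x$, and let $y=u^\top x$. Let $\mu_{u,y}$ be the conditional law of $x$ given $(u,y)$. Then almost surely
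$$\dim\mu_{u,y}+\dim U(\mu_{u,y})\le\dim\mu .$$

*Proof.* Let $\nu$ be the law of $(u,y)$. Let $S$ be a Borel set of dimension $\dim\mu$ that carries $\mu$. Almost surely, $\mu_{u,y}$ is carried by $\{x'\in S:u^\top x'=y\}$. This proves the claim where $U(\mu_{u,y})=0$. Now fix $m\ge1$ and consider the event $\dim U(\mu_{u,y})=m$.

*Step 1: a countable decomposition.* At a point of this event, choose $x^0,\dots,x^m$ in the support of $\mu_{u,y}$ and indices $l_1,\dots,l_m$ such that the rows $e_{l_j}^\top(x^j-x^0)$ are independent. Choose a coordinate projection $\pi:\mathbb R^T\to\mathbb R^m$ that keeps them independent. The vectors
$$\bigl(e_l,\ \pi(e_l^\top x^0)\bigr),\ \ l\le n,\qquad\qquad\bigl(e_{l_j},\ \pi(e_{l_j}^\top x^j)\bigr),\ \ j\le m, \tag{3}$$
then form a basis of $\mathbb R^{n+m}$.

By continuity, there are open balls $B_j\ni x^j$, with rational centres and radii, that have the following property. The determinant of (3) stays bounded away from zero when each occurrence of $x^j$ ranges separately over $B_j$.

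There are countably many choices $(B_j,l_j,\pi)$ with this property. The event is therefore covered by countably many sets
$$G=\{(u,y):\ \mu_{u,y}(B_j)>0\text{ for }j=0,\dots,m\}.$$
Fix one of them. Let $\sigma$ be the image of $\nu|_G$ under $(u,y)\mapsto(u,\pi y)$.

*Step 2: $\sigma$ has a density.* Let $\nu_j$ be the law of $(u,y)$ restricted to the event $x\in B_j$. Its density with respect to $\nu$ is $\mu_{u,y}(B_j)$, so $\nu|_G\ll\nu_j$.

Fix $l$, and freeze $x$ and all coordinates of $u$ except $u_l$. The point $(u,\pi(u^\top x))$ then moves along a line of direction $(e_l,\pi(e_l^\top x))$, with density at most one relative to length. So for every $l$, the image of $\nu_j$ is dominated by an average of length measures on such lines with $x\in B_j$.

Use $j=0$ with each $l\le n$, and each $j\ge1$ with $l=l_j$. These $n+m$ families of lines are transversal by Step 1. By Lemma A.1, $\sigma$ is absolutely continuous on $\mathbb R^{n+m}$.

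*Step 3: slicing.* Let $s>\dim\mu$ with $s\ge m$. For each integer $q$, cover $S$ by closed balls $D_i$ with $\sum_i(\operatorname{diam}D_i)^s\le2^{-q}$. Put
$$F_q(u,w)=\sum_i(\operatorname{diam}D_i)^{s-m}\,\mathbf 1\{w\in\pi(u^\top D_i)\}.$$
Then $\int F_q(u,w)\,dw\le C|u|^m2^{-q}$. Hence $F_q\to0$ Lebesgue-almost everywhere, and by Step 2 also $\sigma$-almost everywhere.

Wherever $F_q\to0$, the slice $\{x'\in S:\pi(u^\top x')=w\}$ has zero $\mathcal H^{s-m}$-measure. If $s=m$, the slice is empty.

The slice with $w=\pi y$ carries $\mu_{u,y}$. If $m>\dim\mu$, taking $s=m$ therefore shows $\nu(G)=0$. Otherwise let $s\downarrow\dim\mu$ along a sequence. This gives $\dim\mu_{u,y}\le\dim\mu-m$ almost everywhere on $G$. ∎

**Proof of Theorem 1.** Generate the row space of $A$ by independent Gaussian rows $u_1,\dots,u_d$. Let $\mu_j$ be the conditional law of $x$ given $(u_i,u_i^\top x)_{i\le j}$. Put $k_j=\dim\mu_j$ and $m_j=\dim U(\mu_j)$, so that $k_0=k$. Almost surely,
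$$k_j+m_j\le k_{j-1},\qquad k_j\le\rho\,m_j,\qquad m_j\le m_{j-1}. \tag{4}$$
The first inequality is Lemma A.2 applied to $\mu_{j-1}$. The second holds because $\mu_j$ is carried by the intersection of $\mathcal M$ with a slab over $U(\mu_j)$. The third holds because $\mu_j$ is carried by the support of $\mu_{j-1}$.

*(a)* The first two inequalities give $k_j\le\rho(k_{j-1}-k_j)$, that is, $k_j\le\frac\rho{\rho+1}k_{j-1}$.

*(b)* We have $d\,m_d\le\sum_{j\le d}m_j\le k$.

*(c)* Suppose $m_d\ge1$, and set $R_j=\sum_{i=j}^dm_i$. By (4),
$$R_1\le k\le\rho T,\qquad R_j\le m_j+k_j\le(\rho+1)m_j .$$
The interval $[R_{j+1},R_j]$ has length $m_j$, and on it $\max\{1,R/(\rho+1)\}\le m_j$. Each of these $d$ intervals thus contributes at least one to the first integral in
$$d\le\int_0^{R_1}\frac{dR}{\max\{1,R/(\rho+1)\}}<\int_0^{(\rho+1)T}\frac{dR}{\max\{1,R/(\rho+1)\}}=(\rho+1)(1+\log T).$$
So for $d\ge(\rho+1)(1+\log T)$ we have $m_d=0$ almost surely. Then $\mu_d$ is a point mass. Fubini's theorem gives all three statements for almost every $A$. ∎

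### A.3 Necessity

**Proof of Theorem 2(a).** Take for $\mathcal M$ the union of the closures of the given sets; the Lipschitz bounds persist on them. The map $A$ sends a slab over $U$ into an affine space of dimension $d\dim U$. Lipschitz maps and countable unions do not increase Hausdorff dimension. Hence $\rho\le d$. ∎

**Proof of Theorem 2(b).**

*The inequalities $\rho\le c$ and $d^*\le c+1$.* If one matrix is injective on a given subspace, then almost every matrix of the same size is. By Fubini's theorem, almost every $A$ of width $c$ is an immersion at almost every data point. So $Q$ is carried by countably many sets on which $A$ is bi-Lipschitz, and (a) gives $\rho\le c$.

The conditional laws given $Ax$ are then carried by countable sets and have dimension zero. By Lemma A.2, one more random row makes them point masses.

*A uniform floor on $\operatorname{err}_A(0)$.* Let $d<c$. We can choose:

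- an analytic chart $\phi$ of one component, defined on an open ball $\Omega\subset\mathbb R^q$ with $q\ge1$;
- a function $h\ge0$ with $\phi_*(h\,d\theta)\le Q$;
- a closed ball $K\subset\Omega$ in which $h$ gives positive mass to the points where no $A$ of width $d$ is injective on the tangent space.

By analyticity, for every $A$ the differential of $A\phi$ has rank less than $q$ throughout $\Omega$.

Let $\mathcal V$ be the span of the vector fields $v$ defined by
$$\langle v,w\rangle=\det(\nabla g_1,\dots,\nabla g_{q-1},w),$$
where the $g_j$ are linear functionals of $\phi$. This is a finite-dimensional space of analytic, divergence-free fields, and it does not depend on $A$.

Given $A$, let $r<q$ be the maximal rank of the differential of $A\phi$. Choose $r$ components of $A\phi$ whose gradients are independent at some point. Complete them by coordinates of $\phi$ to $q-1$ functions with independent gradients there. The resulting field $v\in\mathcal V$ is nonzero. It annihilates every component of $A\phi$ near that point, hence everywhere. Normalise $v$ to the unit sphere of $\mathcal V$.

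There is $s_0>0$ such that, for all unit $v$, the flow $\Phi^v_s$ started in $K$ stays in a fixed compact subset of $\Omega$ for $s\le s_0$. It preserves volume. Put
$$J_s(v)=\int_K\min\{h(\theta),h(\Phi_s^v\theta)\}\ \|\phi(\theta)-\phi(\Phi^v_s\theta)\|^2\,d\theta .$$
For the field attached to $A$, any estimator based on $Ax$ takes the same value at $\theta$ and at $\Phi_s^v\theta$. Adding its squared errors at the two points gives $\operatorname{err}_A(0)\ge J_s(v)/4$.

Approximating $h$ in $L^1$ by continuous functions shows that $J_s(v)$ is continuous in $(s,v)$. It also shows that
$$s^{-2}J_s(v)\to\int_Kh\,\|d\phi\,v\|^2\qquad(s\to0).$$
This limit is positive, because a nonzero analytic field vanishes only on a null set. So $\int_0^{s_0}J_s(v)\,ds$ has a positive minimum on the unit sphere of $\mathcal V$. Hence $e_0:=\inf_A\operatorname{err}_A(0)>0$, and $d^*\ge c$.

*The floor on samples.* By (2), the unread part of the state satisfies
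$$-\frac{d}{dt}Pz=-\frac{1-b_t}{t}\,Pz+\frac{1-(1-t)b_t}{t}\,g_t(y_t).$$
The forcing coefficient is nonnegative. For constant $g$ and zero initial value at $t=1$, the solution is $(1-t)g$.

The unread part of the output is therefore a convex combination of the $g_t(y_t)$, with deterministic weights, plus $\tau P\varepsilon$ for a deterministic $\tau\ge0$. Here $\varepsilon$ is the initial noise. Write the whole output as $H+\tau P\varepsilon$, with $H$ independent of $P\varepsilon$.

Since $\mathbb E\|g_t(y_t)\|^2\le\mathbb E\|Px\|^2-e_0$, Jensen's inequality gives $\mathbb E\|H\|^2\le\mathbb E\|x\|^2-e_0$. Therefore
$$W_2(\widehat Q,Q)\ge\frac{e_0}{2\sqrt{nT}}-\tau\sqrt{nT}.$$
Next consider one unread coordinate of one token. In the data it is bounded by $\sqrt n$. Convexity and the symmetry of the noise give
$$W_2^2(\widehat Q,Q)\ge\mathbb E\,(\tau|\xi|-\sqrt n)_+^2,\qquad\xi\sim\mathcal N(0,1).$$
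Use the first bound for $\tau\le e_0/(4nT)$ and the second otherwise. ∎

**Proof of Theorem 2(c).** Index the tokens by the $(p-1)$-subsets $S$ of $\{1,\dots,n\}$. To an alternating $p$-form $\omega$ on $\mathbb R^n$ attach the grid $x_{l,S}=\omega(e_l,e_S)$. These grids form a space $V$ of dimension $k=\binom np=\rho T$. Let $Q$ be uniform on the unit ball of $V$.

The space $V$ has an orthonormal basis $X_J$, $|J|=p$. The nonzero entries of $X_J$ are $\pm p^{-1/2}$, at the positions $(l,J\setminus\{l\})$ with $l\in J$. Each $X_J^\top X_J$ is diagonal, and
$$\sum_JX_J^\top X_J=\frac{n-p+1}{p}\,I=\rho I .$$
Let $P_U$ be the orthogonal projection onto $U$. Then
$$\dim\bigl(V\cap(\mathbb R^n\otimes U)\bigr)\le\sum_J\|X_JP_U\|^2=\rho\dim U .$$
Since $k=\rho T$, the pattern density is exactly $\rho$.

For any $A$ of rank $d$, the equation $Ax=0$ says that $\omega$ vanishes whenever one argument lies in the row space of $A$. Such forms are the $p$-forms on a quotient of dimension $n-d$. The kernel of $A$ on $V$ thus has dimension $\binom{n-d}p$.

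It follows that $c=d^*=n-p+1=\rho p$. The unresolved fraction of the dimension is
$$\prod_{j=0}^{d-1}\frac{n-p-j}{n-j}\ \longrightarrow\ \Bigl(\frac\rho{\rho+1}\Bigr)^d\qquad(p\to\infty).$$
Finally, $T\le\binom np\le(e(\rho+1))^p$ gives the stated lower bound on $d^*$. ∎

### A.4 Position-dependent embeddings

**Proof of Theorem 3.** Take the $A_i$ independent and Gaussian. Let $\mathcal M$ attain $\rho_{\rm pos}$. Fix $x\in\mathcal M$, a nonempty set $S$ of positions and $\eta>0$.

Let $\mathcal S$ be the set of $x'\in\mathcal M$ that agree with $x$ outside $S$ and satisfy $|x_i'-x_i|\ge\eta$ on $S$. Since $d>\rho_{\rm pos}$, we have $\mathcal H^{d|S|}(\mathcal S)=0$.

Consider a subset of $\mathcal S$ of diameter $\delta$, and fix a point $x'$ in it. Suppose all $\|A_i\|\le K$ and some point of the subset collides with $x$. Then $|A_i(x'_i-x_i)|\le K\delta$ for all $i\in S$. This has probability at most $(CK\delta/\eta)^{d|S|}$.

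Summing over covers of $\mathcal S$ shows that a collision has probability zero. Take the union over $S$ and over countably many $K$ and $\eta$. The set of pairs $(x,(A_i))$ with a collision is analytic, hence measurable, and Fubini's theorem gives exactness.

For the converse, a position-dependent embedding maps a slab over $\mathbb R^S$ into an affine space of dimension $d|S|$. With this replacement, the proofs of $\rho\le c$ and of the two floors in Theorem 2 apply unchanged. ∎

### A.5 Finite noise

**Proof of Theorem 4(a).** The network knows $u_j^\top\tilde z$ for $d$ independent Gaussian rows, where $\tilde z=x+\gamma^{-1/2}\varepsilon$. Let $\Pi_\mu$ be the error covariance of the best linear estimate of the pair $(x,\tilde z)$ from $\tilde z$ plus independent white noise of precision $\mu$.

We build estimators whose error $e$ satisfies $\mathbb E\,ee^\top\preceq\Pi_\mu$, for increasing $\mu$. The mean of $(x,\tilde z)$ does this for $\mu=0$.

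Let $Z$ be the $\tilde z$-part of the current error. A fresh row reveals $uu^\top Z=Z+\zeta$, where $\zeta=(uu^\top-I)Z$ has mean zero given $e$. For every matrix $F$, the variance formula for Gaussian quadratic forms gives
$$\mathbb E\langle F,\zeta\rangle^2\le2\,\mathbb E\|ZF^\top\|^2\le2\|\mathbb EZ^\top Z\|_{\rm op}\|F\|^2 .$$
Choose $\Delta$ with $2\Delta\|\mathbb EZ^\top Z\|_{\rm op}\le1$. Apply the Kalman gain for prior covariance $\Pi_\mu$ and white noise of precision $\Delta$. The second moment of the new error is monotone in those of $e$ and $\zeta$. It is therefore at most $\Pi_{\mu+\Delta}$.

Since $\rho_\lambda\le n$, we have $\gamma\ge\lambda\ge1$. Initially $\|\mathbb EZ^\top Z\|_{\rm op}\le2nT$, so one row reaches $\mu=1/(4nT)$.

For $0<\mu\le\lambda$, the $\tilde z$-block of $\Pi_\mu$ is at most $S_\mu+I/\gamma$, and $\mu S_\mu\preceq\lambda S_\lambda$. Hence
$$\mu\|\mathbb EZ^\top Z\|_{\rm op}\le\rho_\lambda+n\lambda/\gamma\le2\rho_\lambda .$$
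Each further row multiplies $\mu$ by $1+1/(4\rho_\lambda)\ge e^{1/(4\rho_\lambda+1)}$. So $d$ rows reach $\mu\ge\lambda$.

The $x$-block of $\Pi_\lambda$ is $S_{\lambda'}$ with $1/\lambda'=1/\lambda+1/\gamma\le2/\lambda$. Its trace is at most $2\operatorname{tr}S_\lambda$. The conditional mean does at least as well as this estimator. ∎

**Proof of Theorem 4(b).** Let $r_1,\dots,r_n\in\mathbb R^T$ be the rows of $x$ in a Haar-random basis whose first $d$ vectors form $A$. Let $\Sigma_{ab}$ be the posterior cross-covariance of $r_a$ and $r_b$. Put
$$\Gamma=\sum_{a\le d}\Sigma_{aa},\qquad C=\sum_{l>d}\Sigma_{ll},\qquad\alpha(\gamma)=\mathbb E\operatorname{tr}\Gamma,\qquad\beta(\gamma)=\mathbb E\operatorname{tr}C .$$
Then $\operatorname{err}=\alpha+\beta$.

*The entropy Hessian.* Let $y=s_\theta+\xi$, where $\xi$ is standard Gaussian and the signal $s_\theta$ is bounded together with its derivatives in $\theta$. Let $p$ be the density of $y$ and $\mathsf h$ its entropy. Put
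$$m=\mathbb E[\dot s\mid y],\qquad H=-\nabla^2\log p=I-\operatorname{Cov}(s\mid y).$$
We have $\ddot{\mathsf h}=-\int\ddot p\log p-\int\dot p^2/p$. Integration by parts gives
$$-\int\ddot p\log p=\mathbb E\,\dot s^\top H\dot s+\mathbb E\operatorname{tr}\operatorname{Cov}(\ddot s,s\mid y),$$
$$\int\dot p^2/p=\mathbb E\,m^\top Hm+\mathbb E\operatorname{tr}\bigl[\operatorname{Cov}(\dot s,s\mid y)^2\bigr].$$

Apply this to the rotation $r_a\mapsto\cos\theta\,r_a+\sin\theta\,r_l$ with $a\le d<l$. The Haar average of $\mathsf h$ does not depend on $\theta$, so
$$0=\mathbb E\operatorname{tr}\bigl[(I-\gamma\Sigma_{aa})\Sigma_{ll}-\gamma\Sigma_{la}^2-\Sigma_{aa}\bigr].$$
Summing over $a$ and $l$ gives
$$d\operatorname{err}=n\alpha+\gamma\,\mathbb E\operatorname{tr}(\Gamma C)+\gamma\sum_{a\le d<l}\mathbb E\operatorname{tr}\Sigma_{la}^2 . \tag{5}$$

*Averaging over the noise level.* The Gaussian filtering equations give
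$$-\alpha'=\sum_{a,b\le d}\mathbb E\|\Sigma_{ab}\|^2\ge\frac{\mathbb E\|\Gamma\|^2}d,\qquad-\beta'=\sum_{a\le d<l}\mathbb E\|\Sigma_{la}\|^2 .$$
The I-MMSE identity (Guo et al., 2005) says that $\int_0^{\gamma_1}\alpha$ is twice the information in the read channels. By data processing it is at most $\Lambda k_*$. Therefore
$$\overline\alpha\le\frac{k_*}{\gamma_0},\qquad\overline{\gamma^2\|\Gamma\|^2}\le\frac d\Lambda\int_0^{\gamma_1}\gamma\,(-\alpha')\,d\gamma\le dk_*,\qquad\overline{-\gamma\beta'}\le\frac{nT}\Lambda .$$
Now average (5). Bound its middle term by Cauchy–Schwarz and its last term by $-\gamma\beta'$. Dividing by $d$ gives the claim. ∎
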